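\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\U}{\mathrm{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Longest-surviving states of truncated unitary matrices]{The longest-surviving states of truncated Hua-Pickrell unitary matrices: $\beta=2m$ and multiplicative chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Delete the last $m$ rows and columns of a Hua-Pickrell unitary matrix of size $n+m$ and parameter $\delta$, where $\re\delta>-1/2$, and let $A$ be the remaining contraction. We study the vectors whose norm is preserved by the largest number of iterations of $A$. If $n=m(k-1)+1$, there is one such vector $x$ up to a scalar. We show that the eigenvalues of the compression of $A$ to the span of $x,Ax,\dots,A^{k-1}x$ form the truncated circular Jacobi $\beta$-ensemble with $\beta=2m$. As $k\to\infty$, the spectral measure of $x$ converges in law to Gaussian multiplicative chaos with $\gamma^2=1/m$, multiplied by $|(1-z)^\delta|^{2/m}$ and normalized.

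For the other residues of $n$ modulo $m$ we also find an exact law and the limit, in which the chaos is replaced by a matrix-valued random measure. We prove that this measure is conformally covariant, and that the law of each diagonal entry is equivalent to the law of the normalized scalar chaos.
\end{abstract}

\maketitle

\section{Introduction}

A unitary matrix with a few rows and columns removed is a standard model for a chaotic quantum system that leaks through a few channels. Its eigenvalues are the resonances of the system, and for Haar measure they form a determinantal point process. This paper concerns the states which remain in the system for the longest time before any part of them leaks out. They turn out to be exactly solvable too, in a different way: the number of channels becomes, up to a factor $2$, Dyson's parameter $\beta$.

\subsection{Eigenvalues of truncated unitary matrices}
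For a contraction $C$ without eigenvalue $1$, put $\det(I-C)^\delta=\exp(\delta\tr\log(I-C))$, with the principal logarithm. For $\re\delta>-1/2$, the Hua-Pickrell distribution on $\U(N)$ has density proportional to $|\det(I-U)^\delta|^2$ with respect to Haar measure \cite{Hua,Ne}. Let $U$ have this distribution with $N=n+m$, and let
\[
A=[U_{i,j}]_{1\le i,j\le n}.
\]

For $\delta=0$, \.Zyczkowski and Sommers \cite{ZS} found the law of the eigenvalues of $A$. As $n\to\infty$ they converge to the determinantal process with the weighted Bergman kernel $(1-z\bar w)^{-m-1}$. This process was realized as the zero set of a random analytic function by Peres and Vir\'ag \cite{PV} for $m=1$, by Krishnapur \cite{Kr} for integer $m$, and by Fang, Guo, Hou and Zhou \cite{FGHZ} for real $m>0$.

Lin, Qiu and Wang \cite{LQW} showed that for general $\delta$ the eigenvalue density on $\D^n$ is proportional to
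\begin{equation}\label{LQW}
\prod_{i<j}|z_i-z_j|^2\prod_i(1-|z_i|^2)^{m-1}\prod_i|(1-z_i)^\delta|^2,
\end{equation}
and that the limiting process does not depend on $\delta$. Their work is our starting point. It suggests asking which part of a large truncation still remembers $\delta$.

\subsection{Circular $\beta$-ensembles and multiplicative chaos}\label{known}
Let $\beta>0$, and let $\alpha_0,\alpha_1,\dots$ be independent points of $\D$, where $\alpha_j$ has density proportional to $(1-|\alpha|^2)^{\frac\beta2(j+1)-1}$. Regard them as the Verblunsky coefficients of a probability measure on the unit circle $\T$. We shall use three known results.

\begin{itemize}
\item[(a)] Killip and Nenciu \cite[Theorem 1 and Proposition B.2]{KN}: if $\eta$ is independent and uniform on $\T$, the $k$ atoms of the measure with coefficients $\alpha_0,\dots,\alpha_{k-2},\eta$ have density proportional to $\prod_{i<j}|z_i-z_j|^\beta$ on $\T^k$.

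\item[(b)] Killip and Kozhan \cite[Theorem 6.1]{KK}: the zeros of the $k$-th orthogonal polynomial have density proportional to $\prod_{i<j}|z_i-z_j|^2\prod_{i,j}(1-z_i\bar z_j)^{\beta/2-1}$ on $\D^k$.

\item[(c)] Chhaibi and Najnudel \cite[Theorem 2.1]{CN}: if $\beta\ge2$, the measure with coefficients $(\alpha_j)_{j\ge0}$ has the law of $\mathrm{GMC}^\gamma/\mathrm{GMC}^\gamma(\T)$, where $\gamma^2=2/\beta$.
\end{itemize}
Here, for $\gamma<1$ and independent standard complex Gaussian variables $\xi_d$, the Gaussian multiplicative chaos is
\[
\mathrm{GMC}^\gamma(d\theta)=\lim_{r\to1}(1-r^2)^{\gamma^2}\exp\Big(2\gamma\re\sum_{d\ge1}\frac{\xi_d\,r^de^{id\theta}}{\sqrt d}\Big)\frac{d\theta}{2\pi},
\]
and $\mathrm{GMC}^1=\lim_{\gamma\uparrow1}\mathrm{GMC}^\gamma/(1-\gamma)$.

Multiplying the densities in (a) and (b) by $\prod_i|(1-z_i)^\delta|^2$ gives the circular Jacobi $\beta$-ensemble \cite{BNR} and its truncated version \cite{LV}. In these models $\beta$ is put in by hand, through the law of the coefficients, and the unitary group corresponds to $\beta=2$. Subcritical chaos is obtained from the unitary group in a similar spirit, by raising the characteristic polynomial to a chosen power \cite{We}.

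\subsection{Main results}
Write
\[
n=m(k-1)+p,\qquad k\ge1,\quad 1\le p\le m,
\]
and define the space of \emph{longest-surviving states}
\[
X=\{x\in\C^n:\|A^{k-1}x\|=\|x\|\}.
\]
Almost surely $\dim X=p$ and $\|A^kx\|<\|x\|$ for all $x\neq0$; see Lemma~\ref{generic}. Let $V:\C^p\to X$ be a uniformly chosen isometry. Let $\nu_n$ be its spectral measure, that is, the $p\times p$ matrix measure on $\T$ with $\int z^j\,d\nu_n=V^*U^jV$.

For $1\le j\le k$ these moments equal the return amplitudes $V^*A^jV$, so they depend only on the truncation. They are equivalent to the first $k$ matrix Verblunsky coefficients $\alpha_0,\dots,\alpha_{k-1}$ of $\nu_n$, whose definition is recalled in Section~\ref{prelim}. Let $B_k$ be the compression of $A$ to $X+AX+\dots+A^{k-1}X$. Up to unitary equivalence it is a function of these coefficients.

\begin{theorem}\label{thm-finite}
Let $\re\delta>-1/2$. On $k$-tuples of $p\times p$ strict contractions, the joint density of $\alpha_0,\dots,\alpha_{k-1}$ is proportional to
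\begin{equation}\label{law}
\big|\det(I-B_k)^\delta\big|^2\prod_{j=0}^{k-1}\det(I-\alpha_j^*\alpha_j)^{m(j+1)-p}.
\end{equation}
If $p=1$, the eigenvalues of $B_k$ form the truncated circular Jacobi ensemble with $\beta=2m$: their density on $\D^k$ is proportional to
\begin{equation}\label{beta}
\prod_{i<j}|z_i-z_j|^2\prod_{i,j}(1-z_i\bar z_j)^{m-1}\prod_i|(1-z_i)^\delta|^2 .
\end{equation}
If $p=1$ and $\delta=0$, the eigenvalues of the unitary polar factor of $B_k$ have density proportional to $\prod_{i<j}|z_i-z_j|^{2m}$ on $\T^k$.
\end{theorem}

Thus every even $\beta$ arises from a Haar unitary matrix by linear algebra alone. Note that \eqref{beta} differs from \eqref{LQW} by the factors with $i\ne j$ in the middle product.

When $p=m$, the Krylov flag of $X$ is the Krylov flag of the deleted coordinates read backwards. The theorem then amounts to reversing the order of the Verblunsky coefficients, which is familiar for $m=1$ \cite{KN,KK,LV}. When $p<m$, the two flags have steps of different sizes and there is no such reversal. We locate $X$ on the Grassmannian by the Kac--Rice formula, and the main point is that the Jacobian in this formula factorizes.

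We next describe the limit. For a positive matrix measure $\mu$ with invertible total mass, write
\[
[\mu]=\mu(\T)^{-1/2}\,\mu\,\mu(\T)^{-1/2}.
\]
For real $\kappa>p-1$, let $\M_{p,\kappa}$ be the random $p\times p$ measure of total mass $I$ whose Verblunsky coefficients are independent, with densities proportional to $\det(I-\alpha_j^*\alpha_j)^{\kappa(j+1)-p}$.

\begin{theorem}\label{thm-limit}
Fix $1\le p\le m$ and $\re\delta>-1/2$, and set
\[
\nu_\infty=\big[\,|(1-z)^\delta|^{2/m}\,\M_{p,m}\big].
\]
For every $k\ge1$ and $n=m(k-1)+p$, the return amplitudes $(V^*A^jV)_{1\le j\le k}$ have exactly the law of $(\int z^j\,d\nu_\infty)_{1\le j\le k}$. Hence $\nu_n\to\nu_\infty$ in law, for the weak topology, as $k\to\infty$. Different values of $\delta$ give different limit laws. If $p=1$, the limit has the law of
\[
\big[\,|(1-z)^\delta|^{2/m}\,\mathrm{GMC}^{1/\sqrt m}\big].
\]
\end{theorem}

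So the longest-surviving states keep the parameter that the limiting eigenvalue process forgets. Even for Haar measure the limit is unusual. The spectral measure of a fixed vector tends to Lebesgue measure, whereas for $p=1$ and $m\ge2$ that of the longest-surviving vector tends to a random measure of dimension $1-1/m$; see \cite[Corollary 2.4]{CN}.

Our last theorem shows that $\M_{p,\kappa}$ is a matrix counterpart of the chaos, in the whole range where it is defined.

\begin{theorem}\label{thm-chaos}
Let $p\ge1$ and $\kappa>p-1$.

$(\mathrm{i})$ For every conformal automorphism $\phi$ of $\D$, the measure $[\phi_*(|\phi'|^{1+p/\kappa}\M_{p,\kappa})]$ has the law of $\M_{p,\kappa}$.

$(\mathrm{ii})$ For $1\le q<p$, the law of a principal $q\times q$ block of $\M_{p,\kappa}$ and the law of $\M_{q,\kappa}$ are mutually absolutely continuous. In particular, for $p\ge2$ the law of each diagonal entry is equivalent to that of $[\mathrm{GMC}^{1/\sqrt\kappa}]$.
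\end{theorem}

Part (ii) comes from an exact identity, Lemma~\ref{corner}. For $p=1$ and $\kappa\ge1$, part (i) and Lemma~\ref{CM} below reduce through (c) to standard properties of the chaos. Matrix-valued chaos measures have been constructed by other methods by Chevillard, Rhodes and Vargas \cite{CRV} and, using Kac--Moody symmetry, by Baverez \cite{Ba}. We do not determine how they are related to $\M_{p,\kappa}$.

\section{Preliminaries}\label{prelim}
The material of this section is standard; see \cite[Section 3]{DPS}. We fix conventions and record the formulas that are needed.

\subsection{Matrix measures}
Let $\mu$ be a positive $p\times p$ matrix measure on $\T$ with invertible total mass. It is the spectral measure of a pair $(U,V)$, where $U$ is a unitary operator on a Hilbert space, $V$ maps $\C^p$ into that space, and $\int z^jd\mu=V^*U^jV$. Put
\[
\K_j=\ran(V,UV,\dots,U^{j-1}V),\qquad W_j=\K_{j+1}\ominus\K_j,\qquad \K_0=\{0\}.
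\]
Let $\Pi_j$ be the orthogonal projection onto $\K_j$, and $B_j$ the compression of $U$ to $\K_j$. The Gram matrix of $(V,\dots,U^{j-1}V)$ and its determinant are
\[
T_j(\mu)=\Big[\int z^{b-a}d\mu\Big]_{0\le a,b<j},\qquad D_j(\mu)=\det T_j(\mu).
\]
We call $\mu$ normalized if $\mu(\T)=I$, that is, if $V$ is an isometry.

\subsection{Verblunsky coefficients}
For a strict contraction $\alpha$, define the unitary matrix
\[
\Theta(\alpha)=\begin{bmatrix}\alpha&(I-\alpha\alpha^*)^{1/2}\\(I-\alpha^*\alpha)^{1/2}&-\alpha^*\end{bmatrix}.
\]
Suppose that $\mu$ is normalized and $D_{k+1}>0$. Put $V_0=V$, $\alpha_0=V^*UV$ and $\rho_0=(I-\alpha_0^*\alpha_0)^{1/2}$. The equation $UV_0=V_0\alpha_0+V_1\rho_0$ defines an isometry $V_1$ onto $W_1$. Let $\Theta_0$ act on $W_0\oplus W_1$ as $\Theta(\alpha_0)$ in the frame $(V_0,V_1)$, and as the identity on the orthogonal complement. Then $U=\Theta_0(I\oplus U_1)$ with $U_1$ unitary on $\K_1^\perp$. Repeating this with $(U_1,V_1)$ gives
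\begin{equation}\label{factor}
U=\Theta_0\cdots\Theta_{k-1}(I_{\K_k}\oplus U_k),
\end{equation}
together with isometries $V_j$ onto $W_j$ and the Verblunsky coefficients $\alpha_j$. For $p=1$ they are the complex conjugates of the usual ones, which does not affect (a), (b), (c). With $\rho_j=(I-\alpha_j^*\alpha_j)^{1/2}$ and $\Delta_j=\det(I-\alpha_j^*\alpha_j)$, we have
\begin{equation}\label{hess}
U\K_j\subset\K_{j+1},\qquad V_{j+1}^*UV_j=\rho_j,\qquad D_k=\prod_{j=0}^{k-1}\Delta_j^{k-1-j}.
\end{equation}

The first $k$ coefficients and the moments of orders $1,\dots,k$ determine each other continuously. Every infinite sequence of strict contractions comes from exactly one normalized measure. If $\K_k$ is the whole space and has dimension $pk$, the sequence ends with the unitary matrix $\alpha_{k-1}=V_{k-1}^*U_{k-1}V_{k-1}$, and it determines $(U,V)$ up to unitary equivalence.

Let $u\in\U(p)$. Replacing $V$ by $Vu$ conjugates all the coefficients by $u$. We shall also replace $U_j$ by $(u\oplus I)U_j$, where $u$ acts on $W_j$, and call this the \emph{twist by $u$ at level $j$}. Since $(u\oplus I)\Theta(\alpha)=\Theta(u\alpha)(I\oplus u)$, the twist fixes all the $V_i$ and replaces $\alpha_i$ by $u\alpha_i$ for all $i\ge j$.

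The next lemma is due to Killip and Nenciu \cite{KN} for $p=1$; see Gamboa and Rouault \cite{GR} for the matrix case.

\begin{lemma}\label{haar}
Let $U$ be Haar distributed in $\U(N)$, let $V$ be a fixed isometry, and let $N\ge p(k+1)$. Then $\alpha_0,\dots,\alpha_{k-1}$ are independent, with densities proportional to $\Delta_j^{N-p(j+2)}$. Given these and $V_1,\dots,V_k$, the operator $U_k$ is Haar distributed.
\end{lemma}

\begin{proof}
The corner $\alpha_0$ has density proportional to $\Delta_0^{N-2p}$. By left invariance, $V_1$ is a uniform isometry into $\K_1^\perp$, independent of $\alpha_0$. By right invariance, $U_1$ is Haar distributed given $UV$. Now iterate.
\end{proof}

\subsection{Transfer functions}
Write $\Theta_0\cdots\Theta_{j-1}$ on $\K_j\oplus W_j$ in block form $\left[\begin{smallmatrix}B_j&C_1\\C_2&C_3\end{smallmatrix}\right]$, and put
\[
H_j(z)=C_3+zC_2(I-zB_j)^{-1}C_1 .
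\]
This $p\times p$ function depends only on $\alpha_0,\dots,\alpha_{j-1}$. By \eqref{hess}, $U$ has no eigenvector in $\K_j$, so $B_j$ has no eigenvalue on $\T$. Hence $H_j$ is analytic on $\overline\D$. As the transfer function of a unitary matrix, it is contractive in $\D$ and unitary on $\T$. Put also
\[
s_j(z)=\sum_{d\ge0}z^d\,V_j^*U_j\big((I-\Pi_{j+1})U_j\big)^dV_j .
\]
For $l>j$ define $s_{j,l}$ in the same way, with $\Pi_l-\Pi_{j+1}$ in place of $I-\Pi_{j+1}$. These are transfer functions of contractions, so they are contractive in $\D$. Moreover $s_{j,l}\to s_j$ in $\D$ as $l\to\infty$. Let $B_{j,l}$ be the compression of $U_j$ to $\K_l\ominus\K_{j+1}$.

By \eqref{factor}, the Schur complement of $I-zB_j$ in $I-zU$ is $I-z(H_j(z)\oplus I)U_j$. This gives the first identity below, in finite dimension. A second Schur complement, onto $W_j$, gives the other two:
\begin{align}
\det(I-zU)&=\det(I-zB_j)\det\big(I-z(H_j(z)\oplus I)U_j\big),\label{det1}\\
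\det(I-zB_l)&=\det(I-zB_j)\det\big(I-zH_j(z)s_{j,l}(z)\big)\det(I-zB_{j,l}),\label{det2}\\
V_j^*(I-zU)^{-1}V_j&=\big(I-zH_j(z)s_j(z)\big)^{-1}.\label{khr}
\end{align}
The last one is Khrushchev's formula \cite{Kh}. By continuity from $z=0$, the identities \eqref{det1} and \eqref{det2} remain true for $0\le z<1$ when every determinant is raised to the power $\delta$. So does \eqref{det1} at $z=1$, if $1$ is not an eigenvalue of $U$.

\section{Proof of Theorem~\ref{thm-finite}}

Let $N=n+m=mk+p$, and let $E$ be the span of the last $m$ coordinate vectors. For $x\in E^\perp=\C^n$, we have $\|A^jx\|=\|x\|$ if and only if $Ux,\dots,U^jx$ all lie in $E^\perp$. Hence
\[
X=(E+U^{-1}E+\dots+U^{1-k}E)^\perp .
\]
Moreover $A^jV=U^jV$ for $j<k$, and $V^*A^kV=V^*U^kV$. So the two definitions of $B_k$ agree.

The law of $U$ is invariant under conjugation. We may therefore replace $E$ by the range of an independent $N\times m$ matrix $G$ with standard complex Gaussian entries. Then
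\[
X=\ker Y^*,\qquad Y=(G,U^{-1}G,\dots,U^{1-k}G).
\]

\begin{lemma}\label{generic}
Almost surely $Y$ has rank $mk$, the matrix $(Y,U^{-k}G)$ has rank $N$, and $X+UX+\dots+U^kX$ has dimension $p(k+1)$.
\end{lemma}

\begin{proof}
The projection onto $X$, multiplied by $\det(Y^*Y)$, is a polynomial in the entries of $Y$ and $Y^*$. So each assertion can fail only on the zero set of a real-analytic function on the connected manifold $\U(N)\times\C^{N\times m}$, and one example suffices. Take $U^{-1}e_i=e_{i+m}$, with indices modulo $N$, and $G=(e_1,\dots,e_m)$. The first two assertions are clear. For $0\le j\le k$, the space $U^jX$ is spanned by $e_{m(k-j)+1},\dots,e_{m(k-j)+p}$. These spaces are mutually orthogonal because $p\le m$.
\end{proof}

The following deterministic factorization is the key step.

\begin{lemma}\label{jacobian}
Let $U\in\U(N)$, let $V:\C^p\to\C^N$ be an isometry with $D_{k+1}>0$, and suppose that the columns of $G$ lie in $\mathcal L=\K_k^\perp$. Then
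\[
\det(Y^*Y)=R\prod_{j=0}^{k-1}\Delta_j^{\,j},
\]
where $R$ depends only on the unitary equivalence class of the triple $(U_k,V_k,G)$ in $\mathcal L$. Moreover, $R$ is unchanged by twists at level $k$.
\end{lemma}

\begin{proof}
Define $S=U_k^{-1}(I-V_kV_k^*)$ on $\mathcal L$. This operator is unchanged by twists at level $k$. The factors $\Theta_j$ in \eqref{factor} fix $\mathcal L\ominus W_k$, so $U^{-1}g=Sg+U^{-1}V_kV_k^*g$ for $g\in\mathcal L$. By induction,
\[
U^{-j}g=S^jg+\sum_{i=1}^jU^{-i}V_k\,(V_k^*S^{j-i}g).
\]
Therefore $Y=\Sigma Y'$, where $Y':\C^{mk}\to\mathcal L\oplus(\C^p)^{k-1}$ is built from $S$, $V_k$ and $G$ alone, and
\[
\Sigma(g,a_1,\dots,a_{k-1})=g+\sum_{i=1}^{k-1}U^{-i}V_ka_i .
\]
The matrix $Y'$ is square, since $(N-pk)+p(k-1)=mk$. Put $R=\det(Y'^*Y')$.

By \eqref{hess}, we have $U^{-1}\K_{j+1}^\perp\subset\K_j^\perp$ and $V_j^*U^{-1}V_{j+1}=\rho_j$. It follows that
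\[
U^{-i}V_k\equiv V_{k-i}\,\rho_{k-i}\cdots\rho_{k-1}\pmod{\K_{k-i+1}^\perp}.
\]
Thus $\Sigma$ is block triangular as a map onto $\mathcal L\oplus W_{k-1}\oplus\dots\oplus W_1$, and
\[
\det(\Sigma^*\Sigma)=\prod_{i=1}^{k-1}\Delta_{k-i}\cdots\Delta_{k-1}=\prod_{j=0}^{k-1}\Delta_j^{\,j}.\qedhere
\]
\end{proof}

For later use we allow an extra weight. Biasing a block model by a power of a Krylov determinant is a device also used by Rider and Valk\'o \cite{RV}.

\begin{lemma}\label{kacrice}
Let $U$ be Haar distributed and $G$ an independent Gaussian matrix. Let $\sigma\in\mathbb R$, and suppose that $\omega=|\det(I-U)^\delta|^2\det(Y^*Y)^\sigma$ has finite mean. Under the law biased by $\omega$, let $V$ be a uniformly chosen isometry onto $\ker Y^*$. Then the first $k$ coefficients of $(U,V)$ have density proportional to
\[
\big|\det(I-B_k)^\delta\big|^2\prod_{j=0}^{k-1}\Delta_j^{m(j+1)-p+\sigma j}.
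\]
\end{lemma}

\begin{proof}
\textbf{Step I.} Fix $U$. The condition $Y^*V=0$ is a system of $mkp$ complex equations for the point $\ran V$ of the Grassmannian, whose dimension is $p(N-p)=mkp$. By Lemma~\ref{generic} it has almost surely one solution, and this solution lies in the open set $\{D_{k+1}>0\}$.

At a solution the differential is $Z\mapsto Y^*Z$, where $Z$ maps $\C^p$ into $\ran Y$. Its real Jacobian is $\det(Y^*Y)^p$. At a fixed point of the open set, the entries of $Y^*V$ are those of $G^*(V,\dots,U^{k-1}V)$. They are Gaussian, with density $\pi^{-mkp}D_k^{-m}$ at zero. Conditionally on their vanishing, $G$ is a standard Gaussian matrix with columns in $\K_k^\perp$.

We apply the Kac--Rice formula \cite[Chapter 6]{AW}, which here is the coarea formula in finite dimension, and then integrate over $U$. By unitary invariance, the resulting integrand on the Grassmannian is constant. So for every Borel function $h\ge0$ of the coefficients,
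\begin{equation}\label{KR}
\E[h\,\omega]=C\,\E'\big[h\,|\det(I-U)^\delta|^2\,D_k^{-m}\det(Y^*Y)^{p+\sigma}\big].
\end{equation}
Under $\E'$ the isometry $V$ is fixed, $U$ is Haar distributed, and $G$ is standard Gaussian in $\K_k^\perp$.

\textbf{Step II.} Insert \eqref{det1} at $z=1$ and Lemma~\ref{jacobian} into \eqref{KR}. Condition on $\alpha_0,\dots,\alpha_{k-1}$ and $V_1,\dots,V_k$. It remains to average
\[
R^{p+\sigma}\,\big|\det\big(I-(H_k(1)\oplus I)U_k\big)^\delta\big|^2
\]
over $G$ and the Haar unitary $U_k$. As in \cite{LQW}, we absorb the unitary matrix $H_k(1)$ into Haar measure. This is a twist at level $k$, so it does not change $R$. The average is therefore a constant, which is positive and finite because $\E\omega$ is.

By Lemma~\ref{haar}, \eqref{hess} and Lemma~\ref{jacobian}, the total exponent of $\Delta_j$ is
\[
\big(N-p(j+2)\big)-m(k-1-j)+(p+\sigma)j=m(j+1)-p+\sigma j .\qedhere
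\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm-finite}]
Lemma~\ref{kacrice} with $\sigma=0$ gives \eqref{law}. Let $p=1$ and $\delta=0$. The coefficients are then those of Subsection~\ref{known} with $\beta=2m$. The eigenvalues of $B_k$ are the zeros of the $k$-th orthogonal polynomial, so (b) gives \eqref{beta}. For general $\delta$, this density is multiplied by $|\det(I-B_k)^\delta|^2=\prod_i|(1-z_i)^\delta|^2$.

Finally, $B_k=\Theta_0\cdots\Theta_{k-2}(I\oplus\alpha_{k-1})$. Its unitary polar factor has the coefficients $\alpha_0,\dots,\alpha_{k-2},\alpha_{k-1}/|\alpha_{k-1}|$. For $\delta=0$, the last assertion follows from (a).
\end{proof}

\section{Proof of Theorem~\ref{thm-limit}}

We have to show that biasing by $|\det(I-B_k)^\delta|^2$ has the same effect as multiplying the measure by $|(1-z)^\delta|^{2/m}$. We first treat smooth multipliers, for any $\kappa>p-1$.

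Let $\PP$ be the law of $\mu=\M_{p,\kappa}$, and let $\mathcal F_j$ be generated by $\alpha_0,\dots,\alpha_{j-1}$. For each $\varepsilon>0$, the probability that $\|\alpha_j\|>\varepsilon$ decays exponentially in $j$, so $\alpha_j\to0$ almost surely. For $k\ge2$, let $\PP^{(k)}$ be the law obtained by keeping $\alpha_0,\dots,\alpha_{k-2}$ and taking for $\alpha_{k-1}$ an independent Haar element of $\U(p)$.

For a real trigonometric polynomial $f=\sum_{d\ne0}\hat f_dz^d$, put
\begin{align*}
\Lambda_j(f)&=\tr\Pi_jf(U), & M_j(f)&=2\re\sum_{d\ge1}\hat f_d\tr B_j^d,\\
\Gamma_j(f)&=\tr\Pi_jf(U)(I-\Pi_j)f(U), & \Gamma(f)&=p\sum_{d}|d|\,|\hat f_d|^2 .
\end{align*}
The first three are functions of $\mu$. The compression of $\varphi(U)$ to $\K_j$ has the matrix $T_j(\mu)^{-1}T_j(\varphi\mu)$. Hence $\Lambda_j(f)$ and $\Gamma_j(f)$ are the first two derivatives of $\log D_j(e^{tf}\mu)$ at $t=0$, and
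\begin{equation}\label{taylor}
\log\frac{D_j(e^{tf}\mu)}{D_j(\mu)}=t\Lambda_j(f)+\int_0^t(t-s)\,\Gamma_j(f)(e^{sf}\mu)\,ds .
\end{equation}
Part (i) of the next lemma is the mechanism behind the relative Szeg\H{o} asymptotics of Duits and Kozhan \cite{DK}.

\begin{lemma}\label{traces}
$(\mathrm{i})$ The quantities $\Lambda_{j+1}(f)-\Lambda_j(f)$, $\Lambda_j(f)-M_j(f)$ and $\Gamma_j(f)$ are bounded uniformly in $j$ and $\mu$. If $\alpha_j\to0$, then $\Lambda_j(f)-M_j(f)\to0$ and $\Gamma_j(f)\to\Gamma(f)$.

$(\mathrm{ii})$ Under $\PP$, we have $\E[\Lambda_l(f)\mid\mathcal F_j]=M_j(f)$ for $l\ge j$. The same holds under $\PP^{(k)}$ if $j<k$ and $j\le l\le k$. In particular, $M_j(f)$ is a martingale under $\PP$, and $\E\tr\mu$ is $p$ times normalized Lebesgue measure.
\end{lemma}

\begin{proof}
(i) The first quantity is at most $p\|f\|_\infty$ in modulus. Let $d\ge1$. If $i<j-d$, then $U^dV_i=B_j^dV_i$ has its range in $\K_j$. Hence, omitting terms with $i<0$,
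\begin{align*}
\tr\Pi_jU^d-\tr B_j^d&=\sum_{i=j-d}^{j-1}\tr V_i^*(U^d-B_j^d)V_i,\\
\tr\Pi_jU^e(I-\Pi_j)U^d&=\sum_{i=j-d}^{j-1}\tr V_i^*U^e(I-\Pi_j)U^dV_i .
\end{align*}
Both sums are bounded by $2pd$. By \eqref{hess}, $\|UV_i-V_{i+1}\|^2=2\|I-\rho_i\|$. So if $\alpha_i\to0$, then $\|U^eV_i-V_{i+e}\|\to0$ for every integer $e$. The first sum then tends to $0$. The second tends to $pd$ if $e=-d$, and to $0$ otherwise. Replacing $(e,d)$ by $(-e,-d)$ conjugates the second trace, which covers negative $d$.

(ii) Twisting by a scalar $\zeta\in\T$ at level $j$ preserves the conditional law given $\mathcal F_j$. The twisted operator $U(\zeta)$ is affine in $\zeta$, so the average of $U(\zeta)^d$ over $\T$ is $U(0)^d$ for $d\ge1$. The operator $U(0)$ agrees with $U$ on $\K_j$ and maps $\K_j^\perp$ into $\K_{j+1}^\perp$. Thus
\[
\tr\Pi_jU(0)^d=\tr\Pi_{j+1}U(0)^d=\tr B_j^d .
\]
This proves the claim for $l=j$ and $l=j+1$. The tower property gives it for all $l$. The assertion about $\E\tr\mu$ is the case $j=0$, $l=1$.
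\end{proof}

Call a function $Q$ of $\mu$ \emph{invariant} if $Q(g^*\mu g)=Q(\mu)$ for every constant invertible matrix $g$.

\begin{lemma}\label{change}
Let $\phi$ be a conformal automorphism of $\D$, let $v>0$ be smooth on $\T$, and put $\mu'=\phi_*(v\mu)$. Let $a=\kappa(k-1)-p$ and $b=\kappa k$. For every bounded invariant $Q$, we have $\E^{(k)}Q(\mu)=\E^{(k)}[Q(\mu')J]$, where
\[
J=\det\big((|\phi'|^{pk}v^p)(U)\big)\Big(\frac{D_k(|\phi'|^{k-1}v\mu)}{D_k(\mu)}\Big)^{a}\Big(\frac{D_{k-1}(|\phi'|^{k-2}v\mu)}{D_{k-1}(\mu)}\Big)^{-b}
\]
and $U$ acts on $\K_k\cong\C^{pk}$.
\end{lemma}

\begin{proof}
Put $N=pk$. By Lemma~\ref{haar} and \eqref{hess}, the density of $\PP^{(k)}$ with respect to the law of the spectral measure of a Haar element of $\U(N)$ is proportional to
\[
\prod_{j=0}^{k-2}\Delta_j^{\kappa(j+1)-p(k-1-j)}=D_k^aD_{k-1}^{-b}.
\]
The invariant extension of this function to measures that are not normalized is $D_k^aD_{k-1}^{-b}D_1^N$.

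Under Haar measure we may take $U=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$, with density proportional to $\prod_{i<l}|\lambda_i-\lambda_l|^2$, and take $\ran V$ independent and uniform in the Grassmannian. Substitute $\phi(\lambda_i)$ for $\lambda_i$ and $v(U)^{1/2}V$ for $V$. The eigenvalue measure acquires the factor $\prod_i|\phi'(\lambda_i)|^N$. On the Grassmannian, an invertible linear map $L$ has Jacobian $|\det L|^{2p}\det(V^*L^*LV)^{-N}$. Here this equals $\prod_iv(\lambda_i)^p\,D_1(\mu')^{-N}$, so the powers of $D_1$ cancel.

It remains to rewrite $D_j(\mu')$. Represent $\phi$ by a matrix in $\mathrm{SU}(1,1)$. Its action on polynomials of degree less than $j$ is given by a matrix $F$ of determinant $1$, and for every matrix measure $\eta$,
\begin{equation}\label{mobius}
T_j(\phi_*\eta)=(F\otimes I)^*\,T_j(|\phi'|^{j-1}\eta)\,(F\otimes I).
\end{equation}
Thus $D_j(\mu')=D_j(|\phi'|^{j-1}v\mu)$.
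\end{proof}

We need a class of test functions. Let $\mathcal A$ consist of the real smooth functions of finitely many traces
\[
\tr\prod_{i=1}^rT_j(w\mu)^{-1}T_j(\varphi_i\mu),\qquad w,\varphi_i\in C^\infty(\T),\quad w>0 .
\]
Let $\mathcal A_0$ be the subclass in which all the symbols $w,\varphi_i$ are trigonometric polynomials. Its members depend on finitely many moments. We use the following properties.

\begin{itemize}
\item Each trace is built from the compressions of $\varphi_i(U)$ and the inverse of the compression of $w(U)$. So it is invariant and bounded, and it depends smoothly on the symbols in the supremum norm, uniformly in $\mu$.

\item By \eqref{mobius}, the class $\mathcal A$ is stable under the maps $\mu\mapsto\phi_*(v\mu)$, which only change the symbols. Approximating the symbols in $C^1$, we can approximate any $Q\in\mathcal A$ uniformly by members of $\mathcal A_0$, together with its derivative along a smooth one-parameter group of such maps.

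\item The class $\mathcal A$ contains $\Lambda_j(f)$ and all real powers of $D_j(v\mu)/D_j(\mu)$.

\item With $j=1$ and $w=1$ we obtain the traces of all words in the moments of $[\mu]$ and their adjoints. These separate unitary conjugacy classes. By the Stone--Weierstrass theorem, $\mathcal A$ determines any law on normalized measures that is invariant under unitary conjugation. All the laws compared below have this invariance.
\end{itemize}

Write $\partial_fQ$ for the derivative of $Q(e^{tf}\mu)$ at $t=0$. If $Q\in\mathcal A_0$ is $\mathcal F_l$-measurable, then
\begin{equation}\label{ward}
\E[\partial_fQ]=\kappa\,\E[Q\,M_l(f)].
\end{equation}
Indeed, take $k$ so large that $l<k$ and $\partial_fQ$ is $\mathcal F_{k-1}$-measurable. Differentiate Lemma~\ref{change} with $\phi=\mathrm{id}$ and $v=e^{tf}$. The derivative of $J$ at $t=0$ is $(p+a)\Lambda_k(f)-b\Lambda_{k-1}(f)$. Now use Lemma~\ref{traces}(ii) and $p+a-b=-\kappa$.

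Integrating \eqref{ward} gives a Cameron--Martin property. In the scalar case, Shamov \cite{Sh} takes such a property as the definition of the chaos.

\begin{lemma}\label{CM}
Let $f\in C^\infty(\T)$ be real with mean zero, and define $M_j(f)$ and $\Gamma(f)$ by the same series as above. Under $\PP$, the martingale $M_j(f)$ converges almost surely to a centered Gaussian variable $\Lambda(f)$ of variance $\Gamma(f)/\kappa$. The law of $[e^f\mu]$ has density
\[
\exp\big(\kappa\Lambda(f)-\tfrac\kappa2\Gamma(f)\big)
\]
with respect to $\PP$.
\end{lemma}

\begin{proof}
In the first two steps $f$ is a trigonometric polynomial, and we drop it from the notation.

\textbf{Step I.} Apply \eqref{ward} to $Q=e^{t\Lambda_j}$ with $l=j+\deg f$. We have $\partial_fQ=t\Gamma_jQ$, and $M_l-\Lambda_j$ is bounded uniformly in $j$. Hence $\psi(t)=\E e^{t\Lambda_j}$ satisfies $|\psi'(t)|\le C(1+|t|)\psi(t)$. Therefore
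\begin{equation}\label{expmom}
\sup_j\E e^{t\Lambda_j}<\infty\qquad(t\in\mathbb R).
\end{equation}
By Lemma~\ref{traces}, the martingale $M_j$ is bounded in $L^2$, and $M_j$ and $\Lambda_j$ converge almost surely and in $L^2$ to the same limit $\Lambda$. Thus \eqref{ward} becomes $\E[\partial_fQ]=\kappa\E[Q\Lambda]$. By approximation, this holds for all $Q\in\mathcal A$.

\textbf{Step II.} For $Q\in\mathcal A$, put
\[
Q_t=Q(e^{tf}\mu)\Big(\frac{D_j(e^{tf}\mu)}{D_j(\mu)}\Big)^{-\kappa}\in\mathcal A .
\]
Then $\partial_tQ_t=\partial_fQ_t-\kappa\Lambda_jQ_t$, so $\frac d{dt}\E Q_t=\kappa\E[Q_t(\Lambda-\Lambda_j)]$. By \eqref{taylor} and \eqref{expmom}, $Q_t$ is bounded in $L^2$, uniformly in $j$ and in $t\in[0,1]$. So this derivative tends to zero uniformly, and
\begin{equation}\label{pre}
\E Q=\lim_{j\to\infty}\E\Big[Q(e^f\mu)\exp\Big(-\kappa\Lambda_j-\kappa\int_0^1(1-s)\Gamma_j(e^{sf}\mu)\,ds\Big)\Big].
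\end{equation}

Since $\Gamma_j$ is bounded, there is $c>0$ such that $\E Q\ge c\,\E[Q(e^f\mu)e^{-\kappa\Lambda}]$ for all nonnegative $Q\in\mathcal A$. Hence the law of $[e^f\mu]$ is absolutely continuous with respect to $\PP$. The same applies to $sf$ for each $s$. So the coefficients of $[e^{sf}\mu]$ tend to zero almost surely, and $\Gamma_j(e^{sf}\mu)\to\Gamma$ by Lemma~\ref{traces}(i). By Fubini's theorem and \eqref{expmom}, we can pass to the limit in \eqref{pre}:
\[
\E Q=\E\big[Q(e^f\mu)\,e^{-\kappa\Lambda-\kappa\Gamma/2}\big].
\]
Taking $Q=1$ and scaling $f$ shows that $\Lambda$ is Gaussian with the stated variance. Replacing $f$ by $-f$ and $Q$ by $Q(e^f\,\cdot\,)$ gives the stated density.

\textbf{Step III.} Let $f$ be smooth, with Fourier partial sums $f_i$. Then $[e^{f_i}\mu]\to[e^f\mu]$. The Gaussian variables $\Lambda(f_i)$ converge in $L^2$ to a limit $\Lambda(f)$, so the densities converge in $L^1$. Finally $\E[\Lambda(f)\mid\mathcal F_j]=\lim_iM_j(f_i)=M_j(f)$, which gives the almost sure convergence.
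\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm-limit}]
Take $\kappa=m$. For $0<r\le1$, put $w_r(z)=|(1-rz)^\delta|^2$ and $\mu_r=[w_r^{1/m}\mu]$.

\textbf{Step I.} On $\T$ we have $|1-rz|\ge|1-z|/2$, so
\[
w_r^{1/m}\le C\big(1+|1-z|^{2\re\delta/m}\big).
\]
The right side is Lebesgue integrable, because $\re\delta>-1/2$. By Lemma~\ref{traces}(ii), almost surely it is integrable against $\tr\mu$, and $\mu(\{1\})=0$. Hence $\mu_1=\nu_\infty$ is well defined, and $\mu_r\to\mu_1$ in total variation. The limit has no atom at $1$. All its determinants $D_j$ are positive, since $w_1>0$ away from $1$.

\textbf{Step II.} Fix $j\ge1$ and $r<1$. By Lemma~\ref{CM}, the law of $\mu_r$ has density proportional to $\lim_l|\det(I-rB_l)^\delta|^2$ with respect to $\PP$. By \eqref{det2}, this limit equals
\[
\big|\det(I-rB_j)^\delta\big|^2\,\big|\det(I-rH_j(r)s_j(r))^\delta\big|^2\,\eta_r,
\qquad \eta_r=\lim_l\big|\det(I-rB_{j,l})^\delta\big|^2 .
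\]
Both $s_j$ and $\eta_r$ depend only on $(\alpha_i)_{i\ge j}$. The twist by $u$ at level $j$ preserves the law of these coefficients, fixes $\eta_r$, and replaces $s_j$ by $us_j$. Since $H_j(1)$ is unitary, the conditional mean of $|\det(I-rH_j(1)s_j(r))^\delta|^2\eta_r$ given $\mathcal F_j$ is therefore constant. Put
\[
\chi_r=\frac{|\det(I-rH_j(1)s_j(r))^\delta|^2}{|\det(I-rH_j(r)s_j(r))^\delta|^2}.
\]
Let $h$ be a continuous function of $\alpha_0,\dots,\alpha_{j-1}$ with compact support in the set of tuples of strict contractions. We have shown that
\begin{equation}\label{compare}
\E\big[h(\mu_r)\chi_r(\mu_r)\big]=C_r\,\E\big[h\,|\det(I-rB_j)^\delta|^2\big],
\end{equation}
where $C_r$ does not depend on $h$.

\textbf{Step III.} We show that the factor $\chi_r$ disappears as $r\to1$. In the next estimates all quantities are evaluated at $\mu_r$, on the event $h(\mu_r)\ne0$. By compactness, $\|H_j(1)-H_j(r)\|\le C(1-r)$. Let $H$ run over the segment from $H_j(r)$ to $H_j(1)$, which consists of contractions. Differentiating the logarithm along this segment gives
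\begin{equation}\label{chi}
|\log\chi_r|\le C(1-r)\sup_H\big\|(I-rHs_j(r))^{-1}\big\|\le C .
\end{equation}

We have $V_j=\sum_{i\le j}U^iVg_i$, with matrices $g_i$ that are bounded on the support of $h$. Hence \eqref{khr} gives
\[
(1-r)\big\|(I-rH_j(r)s_j(r))^{-1}\big\|\le C\Big(\int\frac{(1-r)^2}{|1-rz|^2}\,d\tr\mu_r(z)\Big)^{1/2}.
\]
The right side tends to zero almost surely, by Step I. Since $\|H-H_j(r)\|\le C(1-r)$, a Neumann series now shows that the middle term of \eqref{chi} tends to zero.

By dominated convergence, the left side of \eqref{compare} tends to $\E h(\mu_1)$. The expectation on the right tends to $\E[h\,|\det(I-B_j)^\delta|^2]$. Taking one nonzero $h\ge0$ shows that $C_r$ converges. The coefficients of $\mu_1$ are strict contractions by Step I, so these test functions determine their law. Thus the first $j$ coefficients of $\nu_\infty$ have density proportional to $|\det(I-B_j)^\delta|^2$ with respect to $\PP$.

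\textbf{Step IV.} For $j=k$ this is the law \eqref{law}. Hence the first $k$ moments of $\nu_n$ and of $\nu_\infty$ have the same joint law. Normalized measures form a compact space whose topology is generated by the moments, so $\nu_n\to\nu_\infty$ in law. The first moment of $\nu_\infty$ has density proportional to $|\det(I-\alpha)^\delta|^2\det(I-\alpha^*\alpha)^{m-p}$, which determines $\delta$. The description for $p=1$ follows from (c) with $\beta=2m$.
\end{proof}

\section{Proof of Theorem~\ref{thm-chaos}}

\begin{proof}[\bf Proof of Theorem~\ref{thm-chaos}(i)]
Put $\tau=1+p/\kappa$. The maps $\mu\mapsto\phi_*(|\phi'|^\tau\mu)$ form a group action, so it is enough to treat a one-parameter group $\phi_t$. The derivative $g$ of $\log|\phi_t'|$ at $t=0$ is a real trigonometric polynomial with mean zero. Let $LQ$ be the derivative at $t=0$ of $Q((\phi_t)_*(|\phi_t'|^\tau\mu))$.

Apply Lemma~\ref{change} with $\phi=\phi_t$ and $v=|\phi_t'|^\tau$. The derivative of $J$ at $t=0$ is
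\[
\big(pk+p\tau+a(\tau+k-1)\big)\Lambda_k(g)-b(\tau+k-2)\Lambda_{k-1}(g).
\]
The two coefficients add up to $p+\kappa(1-\tau)=0$. If $Q\in\mathcal A_0$, then $Q$ and $LQ$ depend on finitely many moments. Taking $k$ large and using Lemma~\ref{traces}(ii), we obtain $\E[LQ]=0$. By approximation, this holds for all $Q\in\mathcal A$. Since $\mathcal A$ is stable under the action, $\E\,Q((\phi_t)_*(|\phi_t'|^\tau\mu))$ does not depend on $t$.
\end{proof}

For $t\ge0$, let $\PP_{p,\kappa,t}$ be the law of the normalized $p\times p$ measure with independent coefficients whose densities are proportional to $\Delta_j^{\kappa(j+1)-p+t}$. Passing to a block exchanges the size and the shift.

\begin{lemma}\label{corner}
Let $1\le q<p$ and $\kappa>p-1$. If $\mu$ has law $\PP_{p,\kappa,q}$, then each principal $q\times q$ block of $\mu$ has law $\PP_{q,\kappa,p}$.
\end{lemma}

\begin{proof}
Let $k\ge2$ and $N=pk+q$. We use the setting of Lemma~\ref{kacrice} with $(m,p)$ replaced by $(p,q)$, with $\delta=0$, and with $\sigma=\kappa-p>-1$. Mark with a tilde the data of the pair $(U^{-1},\widetilde V)$, where $\widetilde V=G(G^*G)^{-1/2}$. By \eqref{hess},
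\[
\omega=\det(G^*G)^{k\sigma}\prod_{j=0}^{k-2}\widetilde\Delta_j^{\sigma(k-1-j)}.
\]
The first factor is independent of $(U,\widetilde V)$, and it has finite mean because $k\sigma>-(N-p+1)$. By Lemma~\ref{haar}, the second factor turns the exponent of $\widetilde\Delta_j$ into
\begin{equation}\label{tilde}
p(k-2-j)+q+\sigma(k-1-j)>-1 .
\end{equation}
So $\E\omega<\infty$. Under the biased law we compute the spectral measure of $(U_1,V_1)$ in two ways.

\textbf{Step I.} By Lemma~\ref{kacrice}, the coefficients $\alpha_0,\dots,\alpha_{k-1}$ of $(U,V)$ are independent, with exponents $\kappa j+p-q$. The coefficients of $(U_1,V_1)$ are $\alpha_1,\alpha_2,\dots$. So the first $k-1$ of them are distributed as under $\PP_{q,\kappa,p}$.

\textbf{Step II.} Put $\mathcal H=X^\perp=\ran Y$ and $\mathcal H_0=\ran(G,\dots,U^{2-k}G)$. The spaces
\[
Z=\mathcal H\ominus\mathcal H_0,\qquad Z'=\mathcal H\ominus U^{-1}\mathcal H_0
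\]
have dimension $p$. Since $\mathcal H_0\perp X+UX$, we have $W_1\subset Z$, and $U_1^{-1}=U^{-1}$ on $\mathcal H_0$.

Revealing the blocks of $Y$ one after another reveals $G$ and the restriction of $U^{-1}$ to $\mathcal H_0$. So, given $Y$, the map $U:X\oplus Z'\to X\oplus Z$ is a uniformly distributed unitary map. The bias is a function of $Y$ and does not change this. As in the proof of Lemma~\ref{haar}, it follows that given $Y$, the isometry $V_1:\C^q\to Z$ and the unitary map $U_1:Z'\to Z$ are uniform and independent.

Consequently, the pair $(U_1^{-1},\widetilde V)$ in $\mathcal H\cong\C^{pk}$ has the coefficients $\widetilde\alpha_0,\dots,\widetilde\alpha_{k-2}$, followed by an independent Haar unitary matrix. By \eqref{tilde} and Lemma~\ref{haar}, up to unitary equivalence this is a Haar pair in $\C^{pk}$ biased by
\begin{equation}\label{bias}
\prod_{j=0}^{k-2}\widetilde\Delta_j^{\,q+\sigma(k-1-j)} .
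\end{equation}

\textbf{Step III.} Complete $V_1$ at random to a uniform isometry $V'$ onto $Z$, and mark with a prime the data of $(U_1,V')$. For an unbiased Haar pair, apply Lemma~\ref{kacrice} with $(m,p,k)$ replaced by $(p,p,k-1)$ and $\omega=1$. It shows that $\alpha_0',\dots,\alpha_{k-2}'$ are independent, with exponents $pj$.

The spaces $\K_j'$ and $\widetilde\K_{k-j}$ are orthogonal and have complementary dimensions in $\mathcal H$. Hence $W_j'=\widetilde W_{k-1-j}$. The block of $U_1$ from $W_j'$ to $W_{j+1}'$ is therefore the adjoint of the block of $U_1^{-1}$ from $\widetilde W_{k-2-j}$ to $\widetilde W_{k-1-j}$. By \eqref{hess}, $\Delta_j'=\widetilde\Delta_{k-2-j}$. So the bias \eqref{bias} changes the exponent of $\Delta_j'$ to
\[
pj+q+\sigma(j+1)=\kappa(j+1)-p+q .
\]
Thus the first $k-1$ coefficients of $(U_1,V')$ are distributed as under $\PP_{p,\kappa,q}$.

The spectral measure of $(U_1,V_1)$ is the upper left $q\times q$ block of that of $(U_1,V')$. Comparing with Step I proves the claim for the first $k-1$ moments of this block, and $k$ is arbitrary. The other principal blocks have the same law, by unitary invariance.
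\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm-chaos}(ii)]
By Hua's integral \cite{Hua},
\[
\mathcal Z(x)=\int_{\|\alpha\|<1}\det(I-\alpha^*\alpha)^x\,d\alpha=C_p\prod_{i=1}^p\prod_{l=0}^{p-1}\frac1{x+i+l},\qquad x>-1 .
\]
The Hellinger affinity of the densities with exponents $x$ and $x+t$ is therefore
\[
\frac{\mathcal Z(x+t/2)}{\sqrt{\mathcal Z(x)\mathcal Z(x+t)}}=1-O(x^{-2}).
\]
Here $x=\kappa(j+1)-p$, so the errors are summable in $j$. By Kakutani's theorem, $\PP_{p,\kappa,t}$ is equivalent to $\PP_{p,\kappa,0}$, which is the law of $\M_{p,\kappa}$. The same holds with $q$ in place of $p$. Equivalence of laws is preserved on passing to a block, so Lemma~\ref{corner} gives the first assertion. For $q=1$ we have $\kappa>p-1\ge1$, and (c) gives the second.
\end{proof}

\end{document}
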